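# Optimal Deterministic Online Sampling of Count Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of a transaction database should reproduce the frequency of every item. We study deterministic samplers that accept or reject each transaction irrevocably when it arrives. For $d$ transactions over $m$ items and target sample size $s=\alpha d$, Akcan, Astashyn and Brönnimann obtained error $O(\sqrt{\log(2m)/s})$ in both the item frequencies and the relative sample size. We determine the optimal worst-case error up to absolute constants, for $\alpha\le 1/2$, $s\ge16$ and parameters known in advance. If the average transaction length is at most $T$, where $2\le T\le m$ and $m\ge2\log s$, the optimal error is

$$\Theta\left(\min\left\{1,\sqrt{\frac{T\log(T+L)}{(T+L)\,s}}\right\}\right),\qquad L=\log\log s+\frac{\log s}{\log(m/\log s)}.$$

We also determine it in terms of the maximum length $t$, with constants independent of $t$, whenever $m\ge\sqrt s+t$. In that range, error $O(1/\sqrt s)$ is attainable exactly when $t\le\log_2\log_2 s+O(1)$. Both optima are achieved with a linear number of arithmetic operations.

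## 1 Introduction

Market baskets, click sequences and network records often arrive too quickly to be stored and mined in full. A common remedy is to keep a fraction $\alpha$ of the $d$ transactions and work with those. The sample should then have about $s=\alpha d$ transactions, and each of the $m$ items should be about as frequent in it as in the data.

Akcan, Astashyn and Brönnimann [3] gave two deterministic algorithms that decide on each transaction as it arrives. Biased-L2 has error $O(\sqrt{(1-\alpha)m/s})$, and Biased-EA has error $O(\sqrt{\log(2m)/s})$. The latter is also the guarantee of a random sample. Neither bound benefits from the fact that transactions are usually much shorter than $m$.

We find out exactly how much short transactions help. They remove the growth of the error with $m$. Below a critical length they also allow error $o(1/\sqrt s)$, which random sampling does not achieve even for one item of frequency $1/2$.

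Section 2 reviews earlier work. Section 3 describes and analyzes two algorithms, Tiered-L2 and Split-L2. Section 4 proves matching lower bounds, and Section 5 concludes.

### Our Contributions

The following statements concern deterministic, irrevocable samplers with known parameters, $\alpha\le1/2$ and $s\ge16$. Logarithms are binary, and all hidden constants are absolute.

- **Average length.** Let the average length be at most $T$, with $2\le T\le m$ and $m\ge2\log s$. Put
$$L=\log\log s+\frac{\log s}{\log(m/\log s)},\qquad \gamma=\frac{T\log(T+L)}{T+L}.\tag{1}$$
The optimal error is $\Theta(\min\{1,\sqrt{\gamma/s}\})$ (Theorems 2 and 4). Thus $\gamma$ replaces the factor $\log(2m)$ of [3, Theorem 2]. It never exceeds $\log(2T)$, and for fixed $T$ it tends to zero as $s$ grows, uniformly in $m$.

- **Maximum length.** Let every transaction have at most $t$ items, and put $\delta=\max\{0,t-\log\log s\}$. For $m\ge\sqrt s+t$, the optimal error is
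$$\Theta\left(\min\left\{1,\ s^{-2^t/(2^{t+1}-1)}\sqrt{\log(2+\delta)}\right\}\right)\tag{2}$$
(Theorems 1 and 3). The upper bound holds for every $m$. Since $t$ may grow with $s$, this describes the whole transition from a polynomial gain over [3] to the rate $\sqrt{(\log t)/s}$.

- **Resources.** Both algorithms take $O(m+dT_{\rm avg})$ operations, where $T_{\rm avg}$ is the average length. They use $O(m+s)$ words besides the output.

## 2 Related Work

The EASE algorithm of Brönnimann *et al.* [9] builds a sample by repeated halving. Akcan *et al.* [3] sample directly at rate $\alpha$ by greedily minimizing a penalty function, and control the sample size with a sentinel item. We keep both ideas.

At rate $1/2$, the problem is an online vector balancing game. Exponential penalties for such games go back to Spencer [15], and the resulting logarithmic factor is necessary for $n$ dense vectors in dimension $n$ [16]. A standard alternative penalty is the squared $\ell_q$ norm, whose smoothness underlies Nemirovski's inequality [11]. It gives error $O(\sqrt{\log(2T)/s})$, and we claim no novelty for that bound. Our results show that, where it is below 1, it is optimal only for $T=\Omega(L)$.

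Bárány [7] studies games with a finite set of vectors, where balancing each type separately gives a bound independent of the stream length. Czerwiński *et al.* [10] analyze the greedy rule in that setting. We use Bárány's device of one counter per type.

The closest result below the square-root rate concerns carpooling, in which the vectors are the edges of a graph on $n$ vertices. Ajtai *et al.* [2] prove a deterministic lower bound of $\Omega(\min\{d^{1/3},n\})$. Bansal, Prabhu, Singla and Sundaram [6] match it, using a hierarchy of potentials on the largest coordinates. Applied to a star, their theorem gives the upper bound in (2) for $t=1$ and $\alpha=1/2$. It does not cover longer transactions.

Much smaller discrepancy is possible in other models. Examples are randomized online algorithms whose input is independent of their random choices [1, 4, 5, 14], and offline algorithms, for which Guo, Fang and Lu [12] attain the Komlós and Beck–Fiala bounds. Section 4 shows that those guarantees cannot be reached by deterministic, irrevocable decisions.

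Several other ingredients have precedents. Grouping transactions by a prefix of their most important items recalls the FP-tree [13]. Presenting a vector almost orthogonal to the gradient of a potential is the classical adversary strategy in balancing games [2, 15]. Cutting the stream into phases, with one coordinate per pattern of outcomes, is familiar from lower bounds in online learning [8].

## 3 Deterministic Sampling Algorithms

After fixing notation, we treat bounded length in Section 3.2 and bounded average length in Section 3.3.

### 3.1 Notation

The database $D$ is a sequence of $d$ nonempty subsets of $\{1,\dots,m\}$, each given as a sorted list. The rate is $\alpha\in(0,1)$, and $s=\alpha d\ge16$. A *sampler* knows $d$, $m$, $\alpha$ and the length bound ($t$ or $T$). It decides deterministically whether each transaction enters the sample $S$ before it sees the next one. Arithmetic operations on reals, including the powers that also occur in Biased-EA, have unit cost.

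Let $n_i$ and $r_i$ count the transactions containing item $i$ in $D$ and in $S$. The supports are $f(i;D)=n_i/d$ and $f(i;S)=r_i/|S|$, with $f(i;\emptyset)=0$. The *error* of $S$ is

$$\varepsilon(S)=\max\left\{\max_i|f(i;S)-f(i;D)|,\ \frac{\big||S|-s\big|}{s}\right\}.$$

So error $\varepsilon$ means discrepancy at most $\varepsilon$ and size $\alpha d(1\pm\varepsilon)$, as in [3]. Keeping the first $\lfloor s\rfloor$ transactions gives error at most 1.

The *step* of a transaction is $\sigma=1-\alpha$ if it is accepted, and $\sigma=-\alpha$ otherwise. Let $x_i=r_i-\alpha n_i$, which is the sum of the steps of the transactions containing $i$. Let $x_0$ be the sum of all steps, so that 0 acts as a sentinel item. The *count error* is $X=\max_{0\le i\le m}|x_i|$.

**Lemma 1.** *After $d$ transactions, $X/(2s)\le\varepsilon(S)\le2X/s$.*

*Proof.* We have $x_0=|S|-s$, and for $i\ge1$,
$$x_i=s\big(f(i;S)-f(i;D)\big)+f(i;S)\,x_0 .$$
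Both inequalities follow from $0\le f(i;S)\le1$. □

We also need two standard facts about greedy steps.

**Lemma 2.** *(a) If $\varphi(\sigma)\le\varphi(0)+b\sigma+A\sigma^2$ for all $\sigma$, with $A\ge0$, then $\min\{\varphi(1-\alpha),\varphi(-\alpha)\}\le\varphi(0)+\alpha A$.*

*(b) For $q\ge2$, the function $\varphi(\sigma)=\|z+\sigma v\|_q^2$ satisfies this hypothesis with $A=(q-1)\|v\|_q^2$.*

*Proof.* For (a), average the two values with weights $\alpha$ and $1-\alpha$. The step then has mean zero and second moment $\alpha(1-\alpha)$.

For (b), put $y=z+\sigma v$. If $y$ vanishes for some $\sigma$, then $\varphi$ is a quadratic with leading coefficient $\|v\|_q^2$. Otherwise we differentiate twice, drop a nonpositive term and apply Hölder's inequality:
$$\varphi''(\sigma)\le2(q-1)\|y\|_q^{2-q}\sum_i|y_i|^{q-2}v_i^2\le2(q-1)\|v\|_q^2.\qquad\square$$

### 3.2 Tiered-L2

Suppose that every transaction has at most $t$ items. Tiered-L2 cuts each transaction into a *head* and a *tail*. The head consists of items that have already accumulated much error. Few items can do so, and therefore we can afford one counter for each head. Tail items have individual counters, with weights so small that they barely disturb the head counter. When $t$ is large, there would be too many heads, so short heads are handled together by an $\ell_q$ penalty.

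**Parameters.** Fix integers $0\le g\le t$ and $a\ge0$. Define

$$e_p=0\quad(0\le p\le g),\qquad e_p=e_0+\dots+e_{p-1}+ap+5p^2\quad(g<p\le t).\tag{3}$$

Put $R=\sqrt{s/2^a}$, $q=2\log(g+2)$ and $\ell^*=e_{t-1}+t$. For $1\le\ell\le\ell^*$, define the threshold

$$R_\ell=R\cdot\max\{2^{-k-j}:\ 0\le k<t,\ j\ge1,\ e_k+j=\ell\}.$$

The pair $(k,j)=(0,\ell)$ always qualifies. Hence $0<R_\ell\le R/2$, and summing over all pairs gives $\sum_\ell R_\ell\le2R$.

**Tiers and counters.** Each item $i$ has a *tier* $\tau(i)\in\{0,\dots,\ell^*\}$, initially $\ell^*$. There are three kinds of counters, all initially zero:

- a counter $y_{i,\ell}$ for each item $i$ and each tier $\ell\ge1$;
- a counter $c_P$ for each ordered tuple $P$ of items;
- a vector of counters $z=(z_0,\dots,z_m)$.

To *charge* a counter is to add the current step to it. The penalty function is

$$Q=\frac{\|z\|_q^2}{2q}+\sum_Pc_P^2+\sum_{i,\ell}2^{-\ell}y_{i,\ell}^2 .$$

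**The cut.** Consider a transaction with $n$ items. If $n\le g$, let $p=n$. Otherwise order the items so that $\tau(i_1)\le\dots\le\tau(i_n)$, and let $p$ be the least integer in $[g,n]$ such that

$$\tau(i_{p+j})\ge e_p+j\qquad\text{for all }1\le j\le n-p.\tag{4}$$

The value $p=n$ always qualifies. The head is $P=(i_1,\dots,i_p)$, and the other items form the tail. By (4), tail items have positive tiers, and

$$\sum_{i\in\text{tail}}2^{-\tau(i)}\le2^{-e_p}.\tag{5}$$

Figure 1 gives the algorithm. Note that $p=0$ can occur only if $g=0$.

```
TIERED-L2 (D, α, t, g, a)
 1: S ← ∅; all counters ← 0; τ(i) ← ℓ* for every item i
 2: for each transaction in D do
 3:    compute its head P = (i_1, ..., i_p) and its tail
 4:    if 1 ≤ p ≤ g then C ← { z[0], z[i_1], ..., z[i_p] }
 5:    else C ← { c[P] }
 6:    add y[i, τ(i)] to C for each tail item i
 7:    choose σ ∈ {1−α, −α} minimizing Q after charging C
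 8:    charge every counter in C
 9:    if σ = 1−α then put the transaction in S
10:    for each tail item i do
11:       if |y[i, τ(i)]| ≥ R[τ(i)] then τ(i) ← τ(i) − 1
12: return S
```

Fig. 1. The Tiered-L2 algorithm. Ties are broken by any fixed rule.

When an item leaves a tier, its counter for that tier remains in $Q$ and never changes again. In the next three lemmas, the input is any stream of at most $d$ transactions of length at most $t$. Let $H_\ell$ be the set of items whose final tier is less than $\ell$.

**Lemma 3.** *At all times $Q\le2s$. For $0\le k<p\le t$,*
$$|H_{e_k+p}|\le2^{e_k+a+5p-1}.$$

*Proof.* We apply Lemma 2 to $Q$ as a function of the step. The tail contributes at most 1 to the coefficient $A$, by (5). A counter $c_P$ contributes 1. If $z$ is charged instead, it contributes at most $(q-1)(g+1)^{2/q}/(2q)\le1$. So each transaction increases $Q$ by at most $2\alpha$, and changes of tier do not affect $Q$.

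Let $\ell=e_k+p$, so that $1\le\ell\le\ell^*$. Each item of $H_\ell$ contributes at least $2^{-\ell}R_\ell^2$ to the final penalty, and $R_\ell\ge R\,2^{-k-p}$. Therefore
$$|H_\ell|\le\frac{2s\cdot2^{e_k+p}\,4^{k+p}}{R^2}=2^{1+a+e_k+3p+2k}.$$
Now use $k\le p-1$. □

**Lemma 4.** *For each $p$, at most $2^{e_p-p}$ counters $c_P$ with $|P|=p$ are ever charged.*

*Proof.* This is clear for $p\le g$, so let $p>g$. We claim that every head $(i_1,\dots,i_p)$ satisfies

$$i_{k+1}\in H_{e_k+p}\qquad(0\le k<p).\tag{6}$$

Tiers only decrease, so it suffices to show that $\tau(i_{k+1})<e_k+p$ when the transaction arrives.

First let $g\le k<p$. By the minimality of $p$, there is $j\ge1$ with $\tau(i_{k+j})<e_k+j$. If $k+j>p$, then (4) and the inequality $e_p-e_k\ge p$ give
$$\tau(i_{k+j})\ge e_p+k+j-p\ge e_k+j,$$
a contradiction. Hence $j\le p$, and $\tau(i_{k+1})\le\tau(i_{k+j})<e_k+p$.

For $k<g$, the case just proved gives $\tau(i_{k+1})\le\tau(i_{g+1})<e_g+p=e_k+p$. This proves (6).

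By Lemma 3 and (3), the number of tuples satisfying (6) is at most
$$\prod_{k=0}^{p-1}2^{e_k+a+5p-1}=2^{e_p-p}.\qquad\square$$

**Lemma 5.** *The count error satisfies $X\le3R+5\cdot2^{e_t}+\|z\|_\infty$. Moreover $\|z\|_\infty\le\sqrt{8s\log(g+2)}$, and $z=0$ if $g=0$.*

*Proof.* Suppose that $c_P$ is about to be charged, with $|P|=p$. The change in penalty is $2\sigma(c_P+F)+A\sigma^2$, where $1\le A\le2$ and
$$F=\sum_{i\in\text{tail}}2^{-\tau(i)}y_{i,\tau(i)}.$$
Each counter in this sum is below its threshold in absolute value, so $|F|\le2^{-e_p}R/2$ by (5).

The penalty after accepting minus the penalty after rejecting equals $2(c_P+F)+(1-2\alpha)A$. Put $B=2^{-e_p}R/2+1$. The algorithm therefore rejects if $c_P>B$ and accepts if $c_P<-B$. Steps have absolute value at most 1, so $|c_P|\le B+1$ at all times. By Lemma 4,

$$\sum_P|c_P|\le\sum_{p=0}^t2^{e_p-p}\left(2^{-e_p}R/2+2\right)\le R+4\cdot2^{e_t}.$$

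If $g=t$, no counter $y_{i,\ell}$ is ever charged. If $g<t$, then $\ell^*\le e_t$, and every item $i$ satisfies
$$\sum_\ell|y_{i,\ell}|\le\sum_\ell(R_\ell+1)\le2R+2^{e_t}.$$

Each occurrence of an item is recorded in exactly one place, so
$$x_0=z_0+\sum_Pc_P,\qquad x_i=z_i+\sum_{P\ni i}c_P+\sum_\ell y_{i,\ell}.$$
This gives the bound on $X$. Finally, $\|z\|_\infty^2\le\|z\|_q^2\le2qQ\le4qs$, and $z$ is never charged when $g=0$. □

It remains to choose $g$ and $a$. Define

$$\lambda=s^{1/(2^{t+1}-1)},\qquad E=\lambda^{2^t-1},\qquad\delta=\max\{0,t-\log\log s\}.$$

Then $s=\lambda E^2$ and $E\le\sqrt s$.

**Theorem 1.** *For every $t\ge1$ there are parameters $g,a$ such that, on any stream of at most $d$ transactions of length at most $t$, Tiered-L2 has count error $O(E\sqrt{\log(2+\delta)})$. After $d$ transactions, its error is therefore*
$$O\left(s^{-2^t/(2^{t+1}-1)}\sqrt{\log(2+\delta)}\right).$$
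*It needs $O(m+s)$ words besides the output, $O(m+s)$ initialization time, and $O(n)$ time for a transaction of length $n$.*

*Proof.* *Case 1: $\lambda\ge2^{15}$.* Take $g=0$ and $a=\lfloor\log\lambda\rfloor-15$. Then (3) gives $e_p=2e_{p-1}+a+5(2p-1)$, whose solution is
$$e_p=(a+15)(2^p-1)-10p.$$
Hence $2^{e_t}\le\lambda^{2^t-1}=E$. Also $R\le2^8\sqrt{s/\lambda}=2^8E$. Lemma 5 gives $X=O(E)$.

*Case 2: $\lambda<2^{15}$.* Take $a=0$ and $g=\min\{t,2\lceil\delta\rceil+14\}$. Then $R=\sqrt s\le2^8E$. If $g=t$, we have $e_t=0$. Otherwise the sums $\Sigma_p=e_0+\dots+e_p$ satisfy $\Sigma_g=0$ and $\Sigma_p=2\Sigma_{p-1}+5p^2$ for $p>g$. Since $p^2\le5\cdot2^{p/2}$,
$$e_t\le5\sum_{p=g+1}^tp^22^{t-p}\le\frac{25}{\sqrt2-1}\,2^{t-g/2}\le2^{t-\delta-1}\le\tfrac12\log s.$$
Lemma 5 gives $X=O(\sqrt{s\log(g+2)})=O(E\sqrt{\log(2+\delta)})$.

*Implementation.* We store $z$, the sum $\sum_i|z_i|^q$, and the current tier and counter of each item. Together with $c_P$, these determine both possible changes in $Q$ in time $O(n)$. If $g=t$, only $z$ is used. Otherwise $\ell^*\le e_t\le\frac12\log s$ in both cases, and three tasks remain.

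To sort by tier, we put the items in buckets and record the nonempty buckets in a mask of $\ell^*+1$ bits. A table of size $2\sqrt s$ gives the lowest set bit of any mask, so sorting takes time $O(n)$.

To find the cut, we write (4) as $\min_{k>p}(\tau(i_k)-k)\ge e_p-p$ and compute suffix minima.

To locate $c_P$, we number the members of each $H_\ell$ in order of entry. By Lemma 3, at most $2^{e_t}\le\sqrt s$ items ever leave tier $\ell^*$, so these numbers occupy $O(\sqrt s\log s)$ words. By (6), a head of length $p>g$ then has a mixed-radix address in an array of size $2^{e_p-p}$. These arrays have total size $O(\sqrt s)$. □

### 3.3 Split-L2

Now assume only that the average length is at most $T$, with $2\le T\le m$ and $m\ge2\log s$. Write

$$L_0=\log\log s,\qquad\mu=\log(m/\log s)\ge1,\qquad L_1=\frac{\log s}{\mu},\qquad M=T+L.$$

In the notation of (1), $L=L_0+L_1\le2\log s$ and $\gamma=(T/M)\log M$.

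Split-L2 separates short transactions from long ones (Figure 2). The short ones can be sampled with negligible error, and the bound on the average length limits the number of long ones.

```
SPLIT-L2 (D, α, T)
 1: if L0 ≥ L1 then t ← ⌊L0/2⌋ else t ← ⌊L1/32⌋
 2: w ← zero vector indexed by 0, ..., m;  q' ← 2 log M
 3: for each transaction in D do
 4:    if its length exceeds t then
 5:       v ← its indicator vector, with v[0] = 1
 6:       choose σ ∈ {1−α, −α} minimizing the q'-norm of w + σv
 7:       w ← w + σv; accept if σ = 1−α
 8:    else if L0 ≥ L1 then
 9:       pass it to TIERED-L2, set up as in Theorem 1
10:    else
11:       c ← the counter of this exact itemset (initially 0)
12:       accept if c < 0; charge c
13: return the accepted transactions
```

Fig. 2. The Split-L2 algorithm.

**Theorem 2.** *Let $2\le T\le m$ and $m\ge2\log s$. On every database of average length $T_{\rm avg}\le T$, Split-L2 has error $O(\sqrt{\gamma/s})$. It takes $O(m+dT_{\rm avg})$ time and $O(m+s)$ words besides the output.*

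*Proof.* Each $x_i$ is the sum of a contribution from the short transactions (length at most $t$) and one from the long transactions. By Lemma 1, it suffices to bound both by $O(\sqrt{\gamma s})$.

*Short transactions.* We have $\gamma\ge T/M\ge2/(2+L)\ge1/(2\log s)$. So a bound of $O(\sqrt{s/\log s})$ is enough.

If $L_0\ge L_1$, then $t\ge1$, $2^t\le\sqrt{\log s}$ and $\delta=0$. Theorem 1 gives count error $O(E)$, where
$$E=\sqrt s\cdot s^{-1/(2^{t+2}-2)}\le\sqrt s\cdot2^{-\sqrt{\log s}/4}=O\left(\sqrt{s/\log s}\right).$$

If $L_0<L_1$, every counter in line 12 stays in $[-1,1]$. The count error is then at most the number of itemsets of size at most $t$. Put $\xi=L_1/32$, so that $t\le\xi\le m$. That number is at most
$$(3m/\xi)^\xi=(96\,\mu\,2^\mu)^\xi\le2^{8\mu\xi}=s^{1/4}.$$

*Long transactions.* In both cases these have length greater than $L/64$. Their number is thus at most $\min\{d,64dT/L\}\le128dT/M$. Since $M^{2/q'}=2$ and $2/q'\le1$, a transaction of length $n$ has
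$$\|v\|_{q'}^2=(n+1)^{2/q'}\le2\left(1+\frac{n+1}{M}\right).$$
The sum of $n+1$ over all transactions is at most $2dT$. Hence the sum of $\|v\|_{q'}^2$ over the long transactions is at most $260dT/M$. By Lemma 2,
$$\|w\|_\infty^2\le\|w\|_{q'}^2\le\alpha q'\cdot\frac{260dT}{M}=520\,\gamma s.$$

For the resource bounds, we maintain $\sum_i|w_i|^{q'}$ and keep the counters of line 11 in a trie of sorted itemsets. The children of each node form an array indexed by the larger items, so the trie has size $O(s^{1/4})$. Each transaction then takes time linear in its length. □

To compare with Biased-EA, note that $\gamma\le\log(2T)$. This is immediate when $L\le T$, and otherwise it follows because $(\log x)/x$ decreases for $x\ge4$. If $m<2\log s$, we may add unused items. If no length bound is known, we may take $T=\max\{2,m\}$ before adding them. So Theorem 2 implies the error bound $O(\sqrt{\log(2m)/s})$ in these cases too.

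## 4 Lower Bounds

In this section $\alpha\le1/2$. The adversary chooses each transaction after seeing the earlier decisions. Against a deterministic sampler, this defines one fixed bad database. All bounds concern the final sample, so they also apply to samplers that tolerate large errors early and try to repair them later.

### 4.1 The adversary

The adversary writes the current error in the sample size in a mixed-radix system, and presents the digits as a transaction. For radices $b_1,\dots,b_\nu\ge2$, put

$$N=b_1\cdots b_\nu,\qquad\Lambda=\sum_{j=1}^\nu\frac{b_j}{b_1\cdots b_{j-1}}.$$

**Lemma 6.** *Let $h\ge1$ and $1\le d'\le d$ be integers. For every sampler there is a database of $d$ transactions over $\sum_jb_j+2^h-1$ items on which*
$$X\ge\min\left\{\frac{hN}{48},\ \frac{\alpha d'}{16N\Lambda}\right\}.$$
*At most $d'$ of its transactions have more than one item, and none has more than $\nu+2^{h-1}-1$.*

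*Proof.* We use three kinds of items:

- a *digit* $(j,v)$ for each $1\le j\le\nu$ and $0\le v<b_j$, with value $u_{j,v}=v\,b_{j+1}\cdots b_\nu$;
- a *marker* for each nonempty proper subset $J$ of $\{1,\dots,h\}$;
- one *filler* item $*$.

Every integer in $[0,N-1]$ is the total value of a set of digits containing one digit for each $j$. Also $\sum_{j,v}u_{j,v}\le N\Lambda/2$.

The adversary plays phases $1,\dots,h$. Let $Z_k$ be the sum of the steps taken so far in phase $k$. The phase ends as soon as $|Z_k|\ge N/24$. Until then, the next transaction consists of the markers $J$ with $k\in J$, together with the digits of
$$V=\lfloor12Z_k+N/2\rfloor\in\{0,\dots,N-1\}.$$
Once all phases have ended, or $d'$ transactions have been presented, the database is completed with copies of $\{*\}$. Phases that never begin have $Z_k=0$. The claims about items and lengths are immediate.

At the end, $x_J=\sum_{k\in J}Z_k$ for every marker $J$, and $x_0-x_*=\sum_kZ_k$. Let $J=\{k:Z_k\ge0\}$. If $J$ is nonempty and proper, then $\sum_k|Z_k|=x_J-x_{J^c}$. Otherwise $\sum_k|Z_k|=|x_0-x_*|$. In either case,

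$$\sum_k|Z_k|\le2X.\tag{7}$$

If all phases end, (7) gives $X\ge hN/48$.

Otherwise exactly $d'$ transactions belong to phases. For one of them, put $U=V-N/2+2$ and $\eta=U-12Z_k$, so that $1<\eta\le2$. Then

$$6(Z_k+\sigma)^2-6Z_k^2-\sigma U=\sigma(6\sigma-\eta)\ge\alpha .$$

Indeed, the middle expression equals $\alpha(6\alpha+\eta)$ after a rejection. After an acceptance it is at least $1/2$, because $\sigma\ge1/2$. Summing over the $d'$ transactions gives

$$\alpha d'\le6\sum_kZ_k^2-\sum_{j,v}u_{j,v}\,x_{(j,v)}+\left(\frac N2-2\right)\sum_kZ_k .$$

Using $|Z_k|\le N/24+1$, inequality (7) and $N,\Lambda\ge1$, we obtain

$$\alpha d'\le\left(\frac N2+12+\frac{N\Lambda}2+|N-4|\right)X\le16N\Lambda X.\qquad\square$$

We next need a few radices with a large product and a small $\Lambda$.

**Lemma 7.** *For positive integers $a,\beta,\kappa$, there are radices with*
$$N=2^\kappa,\qquad\Lambda\le2^{a+2},\qquad\sum_jb_j\le\min\{N,\kappa2^\beta\},\qquad\nu\le\log\kappa+\frac\kappa\beta+2.$$
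*If also $\beta=\kappa\le a(2^k-1)$ for an integer $k$, then $\nu\le k$.*

*Proof.* Let $b_j=2^{\omega_j}$, where
$$\omega_j=\min\{\beta,\ a2^{j-1}+1,\ \kappa-\omega_1-\dots-\omega_{j-1}\},$$
and stop when the exponents sum to $\kappa$.

Consider the $j$th term of $\Lambda$. If no earlier exponent equals $\beta$, the earlier exponents sum to $a(2^{j-1}-1)+j-1$, and the term is at most $2^{a+2-j}$. Otherwise they sum to at least $\beta+j-2$, and the term is at most $2^{2-j}$. Hence $\Lambda\le2^{a+2}$.

The bounds on $\sum_jb_j$ follow from $2\le b_j\le2^\beta$ and $\nu\le\kappa$.

Put $\beta'=\min\{\beta,\kappa\}$. Every exponent with $j>\lceil\log\beta'\rceil$, except possibly the last, equals $\beta'$. Thus $\nu\le\lceil\log\beta'\rceil+\lceil\kappa/\beta'\rceil\le\log\kappa+\kappa/\beta+2$. The final claim follows from $\sum_{j\le k}(a2^{j-1}+1)\ge\kappa$. □

One choice of parameters will be used twice. Given $h$ and $d'$, put $s'=\alpha d'$. Take $a=1$, and let $\kappa$ be the largest integer with $2^\kappa\le\max\{2,\sqrt{s'/h}\}$. Then $1\le\kappa\le\frac12\log s$ and $\Lambda\le8$. For any $\beta$, Lemmas 6 and 7 give

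$$X\ge\frac1{256}\min\left\{s',\sqrt{hs'}\right\}.\tag{8}$$

### 4.2 Optimality of the algorithms

**Theorem 3.** *Let $\alpha\le1/2$, $t\ge1$ and $m\ge\sqrt s+t$. For every sampler there is a database with transactions of length at most $t$ on which its error is*
$$\Omega\left(\min\left\{1,\ s^{-2^t/(2^{t+1}-1)}\sqrt{\log(2+\delta)}\right\}\right).$$

*Proof.* First take $h=1$, $d'=d$, $a=\lceil\log\lambda\rceil$ and $\beta=\kappa=\lfloor\log E\rfloor$. Here $\kappa\ge1$, because $E\ge s^{1/3}>2$. Since $\kappa\le a(2^t-1)$, Lemma 7 gives $\nu\le t$, $\Lambda\le8\lambda$ and $E/2<N\le E$. The construction uses at most $\sqrt s+1$ items, and Lemma 6 gives
$$X\ge\min\left\{\frac E{96},\frac s{128\lambda E}\right\}=\frac E{128}.$$
By Lemma 1, this proves the theorem when $\delta<2$.

If $\delta\ge2$, use (8) with $h=\lfloor\log\delta\rfloor$, $d'=d$ and $\beta=\kappa$. Since $\kappa\le\log s-1$, Lemma 7 gives $\nu\le\lceil\log\log s\rceil$. Transactions therefore have length at most $\log\log s+\delta/2\le t$, and there are at most $\sqrt s+\delta\le m$ items. Finally, $h=\Omega(\log(2+\delta))$ and $\sqrt s\ge E$, so (8) and Lemma 1 give the claim. □

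**Theorem 4.** *Let $\alpha\le1/2$, $2\le T\le m$ and $m\ge2\log s$. For every sampler there is a database of average length at most $T$ on which its error is $\Omega(\min\{1,\sqrt{\gamma/s}\})$.*

*Proof.* With the notation of Section 3.3, use (8) with
$$\beta=\lfloor\mu\rfloor,\qquad h=\max\{1,\lfloor\log M\rfloor-2\},\qquad d'=\left\lfloor\frac{dT}{4M}\right\rfloor .$$
Since $d\ge2s$ and $T/M\ge2/(2+L)$, we have $dT/(4M)\ge s/(2+2\log s)\ge1$. Hence $1\le d'\le d$ and $s'\ge sT/(8M)$.

There are at most $\kappa2^\beta\le m/2$ digits. Also $M\le2m$ and $m\ge8$, so $2^h\le\max\{2,M/4\}\le m/2$. Thus $m$ items suffice.

Since $\beta\ge\mu/2$ and $\kappa\le\frac12\log s$, Lemma 7 gives $\nu\le L+1$. Every transaction therefore has length at most $L+2^{h-1}\le2M$. The total length is at most $d+2Md'\le d+dT/2\le dT$, as required.

We have $h\ge\frac14\log M$, so $hs'\ge\gamma s/32$. If $T\ge L$, then $s'\ge s/16$, and (8) gives $X=\Omega(\min\{s,\sqrt{\gamma s}\})$.

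If $T<L$, then $M\le4\log s$. Hence $s'\ge s/(16\log s)$ and $h\le\log(4\log s)$, so $h=O(s')$. Now (8) gives $X=\Omega(\sqrt{hs'})=\Omega(\sqrt{\gamma s})$. Lemma 1 completes the proof. □

## 5 Concluding Remarks

For $\alpha\le1/2$, we have determined the optimal error of deterministic, irrevocable sampling in terms of either the average or the maximum transaction length. Linear-time algorithms attain both optima. The constants are large and have not been tuned, and we have not evaluated the algorithms experimentally.

The matching lower bounds require $m\ge2\log s$ and $T\ge2$ for average length, and $m\ge\sqrt s+t$ for maximum length. We leave open the exact rates for smaller numbers of items, and whether the same guarantees are possible without knowing $d$ and the length bound in advance. The lower bounds do not apply to algorithms that may evict transactions, such as DRS [3], and it would be interesting to know how many evictions are needed to beat them.
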